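\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ym}{\mathsf{y}_{\mathsf{m}}}
\newcommand{\yf}{\mathsf{y}_{\mathsf{f}}}
\newcommand{\dyf}{\dot{\mathsf{y}}_{\mathsf{f}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Torque-Tuned Source Seeking in Radial Fields:\\ Direct Proofs of Local and Semi-Global Practical Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives elementary stability proofs for Wang's two source-seeking laws for a torque-controlled unicycle with a lateral sensor. As in Wang's work, the field is an unbounded $C^2$ function of the squared distance to the source, with positive derivative. Adding one quadratic form to the known energy function makes it a strict Lyapunov function, after which integration by parts and one scalar differential inequality suffice. No averaging theorem, singular perturbation theorem or invariance principle is used. For the velocity-assisted law, we prove the semi-global practical stability theorem as stated, and obtain in addition an exponential rate and a residual of the order of the fast period. For the output-feedback law, we prove the local theorem in a corrected form: when the time scales are separated and the fast period is small relative to the bias dither amplitude, the residual is of the order of that amplitude. Two examples show that this residual is unavoidable and that, for general dithers, the small parameters cannot be chosen independently.
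\end{abstract}

\section{Introduction}

In source seeking, a vehicle must find the extremum of a field that it can sample only at the location of its own sensor. For kinematic unicycles, extremum seeking achieves this by modulating the forward speed \cite{Zhang}, the turning rate \cite{Cochran}, or both \cite{Yang}. When the inputs are forces or torques, the usual tool is Bullo's symmetric-product approximation \cite{Bullo}. Suttner and Krsti\'c applied it to torque-controlled vehicles in two and three dimensions \cite{SK2,SK3}.

The closest work, and the subject of this paper, is that of Wang \cite{Wang}. There the sensor is mounted on the side of the vehicle, and the torque is a fast oscillation plus an adjustable bias. Wang states two main results: local practical stability when the bias is tuned from the field measurement alone \cite[Theorem~1]{Wang}, and semi-global practical stability when velocities are also measured \cite[Theorem~2]{Wang}. Both arguments use the symmetric-product approximation, together with the theorem of Moreau and Aeyels \cite{Moreau} that passes from finite-time approximation to practical stability. The semi-global argument also uses the invariance principle. The local one also uses a Routh--Hurwitz computation, Lie-bracket averaging \cite{Durr13,Durr17} and a singular perturbation theorem \cite{Khalil}. We know of no other proof of either result.

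This paper makes three contributions. First, it proves the semi-global theorem under the original hypotheses, without any of these tools and with an exponential estimate (Theorem~\ref{thm:global}). The proof consists of Lemma~\ref{lem:main}, Proposition~\ref{prop:L} and one integration by parts. Second, the same lemma and the same Lyapunov function give the local theorem (Theorem~\ref{thm:local}), provided that the bias dither amplitude is chosen according to the required accuracy and the fast period is chosen afterwards. Third, it shows that such a proviso is needed: read literally, the printed local theorem is false. Remark~\ref{rem:reading} gives the exact comparison.

The control laws, the averaged vector field, the energy function $V$, the equilibrium branch and the steady map $P$ are taken from \cite{Wang}, and the velocity shift goes back to \cite{Bullo}. Making a weak Lyapunov function strict by means of cross terms is a known technique \cite{MN,MM}. So is removing oscillatory terms by integration by parts \cite{KJ,Durr13}, and so is combining such corrections with a Lyapunov function of a limiting system \cite{MMQ,AP}. Lemma~\ref{lem:main} is a variant of the perturbation estimates in \cite[Chapters~9 and~10]{Khalil}. What is added here is the cross term \eqref{eq:Q}, the reduction of both theorems to it, and the examples. The proofs do not rely on any of the cited results.

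Section~\ref{sec:stability} contains the stability notions and the perturbation lemma, and Section~\ref{sec:problem} describes the vehicle. Section~\ref{sec:main} proves the two theorems. The examples, which those proofs do not use, are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Practical Stability}\label{sec:stability}

Let $B_R$ be the closed ball of radius $R$ about the origin. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the fixed data and on the ball under consideration. They never depend on the small parameters, the time interval or the particular solution. Differential relations are understood almost everywhere.

Consider a family of systems with state $x$, indexed by $\varepsilon>0$. In the following three properties, the implication is required for all $t_0\ge0$ and all $\varepsilon\in(0,\varepsilon_0]$.
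\begin{itemize}
\item[(S)] For each $\eta>0$ there are $\Delta,\varepsilon_0>0$ such that $|x(t_0)|\le\Delta$ implies $|x(t)|\le\eta$ for $t\ge t_0$.
\item[(B$_\Delta$)] There are $R,\varepsilon_0>0$ such that $|x(t_0)|\le\Delta$ implies $|x(t)|\le R$ for $t\ge t_0$.
\item[(A$_\Delta$)] For each $\eta>0$ there are $T,\varepsilon_0>0$ such that $|x(t_0)|\le\Delta$ implies $|x(t)|\le\eta$ for $t\ge t_0+T$.
\end{itemize}

\begin{definition}[\cite{Moreau,Wang}]\label{def:ps}
The origin is \emph{locally practically uniformly asymptotically stable} if (S) holds and (A$_\Delta$) holds for some $\Delta>0$. It is \emph{semi-globally practically uniformly asymptotically stable} if (S) holds and (B$_\Delta$), (A$_\Delta$) hold for all $\Delta>0$.
\end{definition}

We shall prove estimates of the form
\begin{equation}\label{eq:est}
|x(t)|\le Ce^{-c(t-t_0)}|x(t_0)|+C\nu .
\end{equation}
If \eqref{eq:est} holds whenever $|x(t_0)|\le\Delta$, it gives (B$_\Delta$). It also gives (S) and (A$_\Delta$) for every $\eta\ge2C\nu$: use the initial radius $\min\{\Delta,\eta/(2C)\}$ in (S), and $T=c^{-1}\log(1+2C\Delta/\eta)$ in (A$_\Delta$).

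\begin{definition}
A $C^2$ function $L$ with $L(0)=0$ is a \emph{strict Lyapunov function for the vector field $f$ with radii $0<R_0<R$} if, for some $c>0$,
\begin{equation}\label{eq:strict}
L(x)\ge c|x|^2\ \text{ and }\ \nabla L(x)\cdot f(x)\le-c|x|^2\ \text{ on }B_R,
\qquad \max_{B_{R_0}}L<\min_{\partial B_R}L .
\end{equation}
\end{definition}

Such a function tolerates perturbations that are small, and also perturbations that are derivatives of small functions.

\begin{lemma}\label{lem:main}
Let $f$ be Lipschitz on $B_{2R}$ and have a strict Lyapunov function $L$ with radii $R_0<R$. Then there are $\nu_0,c,C>0$ with the following property. Let $0\le\nu\le\nu_0$, and let $x:[t_0,t_1]\to B_{2R}$ and $\phi$ be absolutely continuous, with
\begin{equation}\label{eq:pert}
|x(t_0)|\le R_0/2,\qquad |\phi|\le\nu,\qquad |\dot x-f(x)-\dot\phi|\le\nu_0|x|+\nu .
\end{equation}
Then $|x(t)|<2R$ and \eqref{eq:est} hold on $[t_0,t_1]$.
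\end{lemma}

\begin{proof}
Take $\nu_0\le R_0/2$, so that $\hat x:=x-\phi$ starts in $B_{R_0}$. Since $L$ is $C^2$ with a minimum at $0$, we have $L(x)\le C|x|^2$ and $|\nabla L(x)|\le C|x|$ on $B_R$. While $\hat x$ remains in $B_R$, we have $|\dot{\hat x}-f(\hat x)|\le\nu_0|\hat x|+C\nu$. For small $\nu_0$, Young's inequality then gives
\[
\frac{\dd}{\dd t}L(\hat x)\le-c|\hat x|^2+C|\hat x|\,(\nu_0|\hat x|+\nu)\le-c'L(\hat x)+C'\nu^2 ,
\]
and hence $L(\hat x(t))\le e^{-c'(t-t_0)}L(\hat x(t_0))+C'\nu^2/c'$. For small $\nu_0$ this bound is below $\min_{\partial B_R}L$, so $\hat x$ never reaches $\partial B_R$. Thus $|x|<R+\nu<2R$, and taking square roots in the bound gives \eqref{eq:est}.
\end{proof}

The function $\phi$ will come from integration by parts. If $u$ is bounded, piecewise continuous and periodic with zero mean, then $U(\tau):=\int_0^\tau u$ is bounded and periodic. For any $C^1$ map $A$, the product rule gives
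\begin{equation}\label{eq:ibp}
u(t/\varepsilon)A(x)=\frac{\dd}{\dd t}\big[\varepsilon U(t/\varepsilon)A(x)\big]-\varepsilon U(t/\varepsilon)A'(x)\dot x .
\end{equation}

\section{Problem Statement}\label{sec:problem}

The setting is that of \cite{Wang}. A vehicle with constant forward speed $v>0$, inertia $J>0$, damping $d_\omega>0$ and torque input $\tau$ obeys
\[
\dot x=v\cos\theta,\qquad\dot y=v\sin\theta,\qquad\dot\theta=\omega,\qquad J\dot\omega=-d_\omega\omega+\tau .
\]
Let $(x_e,y_e)$ be the body-frame coordinates of the vector from the source to the vehicle center, so that $\dot x_e=v+\omega y_e$ and $\dot y_e=-\omega x_e$. The sensor sits at distance $\rho>0$ to the left of the center and reads
\[
\ym=\psi(s),\qquad s:=p^2+q^2,\qquad p:=x_e,\quad q:=y_e+\rho .
\]

\begin{assumption}\label{ass:field}
The profile $\psi$ belongs to $C^2([0,\infty))$, has $\psi'>0$ everywhere, and is unbounded.
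\end{assumption}

With $r:=v-\rho\omega$, the kinematics become
\begin{equation}\label{eq:kin}
\dot p=r+\omega q,\qquad\dot q=-\omega p,\qquad\text{and hence}\qquad\dot s=2pr .
\end{equation}
The target is $p=q=r=0$, where the sensor rests on the source and the vehicle circles it. The constant torque that sustains this motion is $\mu^\star:=d_\omega v/\rho$, which the controller does not know.

\section{Control Designs and Main Results}\label{sec:main}

Both designs of \cite{Wang} use the torque and washout filter
\begin{equation}\label{eq:torque}
\tau=\mu+\frac a\varepsilon\,w\Big(\frac t\varepsilon\Big)H(\yf),\qquad \yf=\ym-z,\qquad\dot z=\lambda\yf ,
\end{equation}
with $a,\lambda>0$. They differ only in how the bias $\mu$ is updated.

\begin{assumption}\label{ass:exc}
The signal $w$ is bounded, piecewise continuous and periodic with zero mean, and its zero-mean antiderivative $W$ has mean square $1/2$. The function $H\in C^2(\R)$ satisfies $HH'>0$ and $(HH')'>0$ on $\R$.
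\end{assumption}

\subsection{A Common Strict Lyapunov Function}\label{sec:common}

Put $d:=d_\omega/J$, $h:=(\rho a/J)H$ and $G:=hh'$, so that $G>0$ and $G'>0$. Define
\[
\tilde r:=r+W(t/\varepsilon)h(\yf),\qquad m:=\frac\rho J(\mu-\mu^\star),\qquad\xi:=(p,q,\tilde r,\yf),\qquad X:=(\xi,m).
\]
The theorems of \cite{Wang} concern the point $(0,-\rho,0,\psi(0),\mu^\star)$ in the variables $(x_e,y_e,\tilde r,z,\mu)$. The passage from those variables to $X$ is a fixed diffeomorphism of $\R^5$ that sends this point to $0$. It preserves Definition~\ref{def:ps} and, on bounded sets, estimates of the form \eqref{eq:est}. We may therefore work with $X$.

Since $\dot r=-dr-m-\varepsilon^{-1}w(t/\varepsilon)h(\yf)$, the term of order $1/\varepsilon$ cancels in $\dot{\tilde r}$, and
\begin{equation}\label{eq:dyn}
\dot{\tilde r}=-dr-m+Wh'(\yf)\,\dyf,\qquad\dyf=2\psi'(s)pr-\lambda\yf ,
\end{equation}
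where $W=W(t/\varepsilon)$. Substitute $r=\tilde r-Wh(\yf)$ and $\omega=(v-r)/\rho$ in \eqref{eq:kin} and \eqref{eq:dyn}. The right-hand sides become polynomials in $W$ of degree at most two. The only quadratic term is $-2W^2\alpha p$ in $\dot{\tilde r}$, where $\alpha:=G(\yf)\psi'(s)>0$. We thus have the exact equation
\begin{equation}\label{eq:exact}
\dot\xi=F(\xi)-m\mathbf e_3+WF_1(\xi)+\big(W^2-\tfrac12\big)F_2(\xi),\qquad
F(\xi):=\begin{pmatrix}\tilde r+(v-\tilde r)q/\rho\\-(v-\tilde r)p/\rho\\-d\tilde r-\alpha p\\2\psi'(s)p\tilde r-\lambda\yf\end{pmatrix},
\end{equation}
where $\mathbf e_3=(0,0,1,0)$ and the maps $F,F_1,F_2$ are $C^1$ and independent of $\varepsilon$. Both $W$ and $W^2-\frac12$ have zero mean, and $\dot\xi$ is bounded when $X$ is. So, while $X$ stays in a given ball, \eqref{eq:ibp} yields
\begin{equation}\label{eq:fast}
\dot\xi=F(\xi)-m\mathbf e_3+\dot\phi+O(\varepsilon),\qquad\phi=O(\varepsilon),
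\end{equation}
whatever the bias update.

\begin{proposition}\label{prop:L}
Let Assumptions~\ref{ass:field} and~\ref{ass:exc} hold, let $K>0$, and set $f(X):=(F(\xi)-m\mathbf e_3,\,K\tilde r)$. For every $R_0>0$, each of the vector fields $f$ on $\R^5$ and $F$ on $\R^4$ has a strict Lyapunov function with radii $R_0<R$, for some $R$.
\end{proposition}

\begin{proof}
Dots denote derivatives along $f$. Up to a factor of two, the energy function of \cite{Wang} is
\[
V:=\tilde r^2+\frac{m^2}K+G(0)\big(\psi(s)-\psi(0)\big)+\int_0^{\yf}\big(G(\sigma)-G(0)\big)\dd\sigma .
\]
It is $C^2$ and radially unbounded, so we can fix $R>R_0$ with $\max_{B_{R_0}}V<\min_{\partial B_R}V$. On $B_R$, the functions $\psi'$, $G'$ and $\alpha$ lie between positive constants. Hence $V\ge c|X|^2$ there and, using $\dot s=2p\tilde r$,
\begin{equation}\label{eq:Vdot}
\dot V=-2d\tilde r^2-\lambda\yf\big(G(\yf)-G(0)\big)\le-c(\tilde r^2+\yf^2).
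\end{equation}

It remains to produce decay in $p$, $q$ and $m$. Let $\omega_0:=v/\rho$. On $B_R$, up to errors $O(|\tilde r|)$,
\[
\dot p=\omega_0q,\qquad\dot q=-\omega_0p,\qquad\dot{\tilde r}=-m-\alpha p,\qquad\dot m=0 .
\]
Therefore the quadratic form
\begin{equation}\label{eq:Q}
Q:=N\Big(\tilde rp-\frac{mq}{\omega_0}\Big)+\Big(\tilde rm-\frac{pq}{\omega_0}\Big)
\end{equation}
satisfies
\[
\dot Q=-N\alpha p^2+\big(-m^2-\alpha mp-q^2+p^2\big)+O(|\tilde r||X|).
\]
Choose the constant $N$ so that $N\alpha\ge2+\alpha^2/2$ on $B_R$. Since $|\alpha mp|\le(m^2+\alpha^2p^2)/2$,
\begin{equation}\label{eq:Qdot}
\dot Q\le-p^2-q^2-\tfrac12m^2+C|\tilde r||X|\le-\tfrac14|X|^2+C'(\tilde r^2+\yf^2).
\end{equation}
By \eqref{eq:Vdot} and \eqref{eq:Qdot}, the function $L:=V+\kappa Q$ has $\dot L\le-\kappa|X|^2/4$ on $B_R$ for small $\kappa>0$. For small $\kappa$ it also inherits the other two conditions in \eqref{eq:strict} from $V$.

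For $F$, the same computation applies with $m$ and $\dot m$ replaced by $0$ throughout.
\end{proof}

A reader interested only in the semi-global theorem can now go directly to Section~\ref{sec:global}.

\subsection{Local Output-Feedback Design}

The first bias update is
\begin{equation}\label{eq:law1}
\dot\mu=\frac{b\Omega}{\sqrt\delta}\Big[u_1\Big(\frac{\Omega t}\delta\Big)\sin\ym+u_2\Big(\frac{\Omega t}\delta\Big)\cos\ym\Big],
\end{equation}
with a gain $b>0$ and small parameters $\Omega,\delta>0$.

\begin{assumption}\label{ass:u}
The signals $u_1,u_2$ are bounded and piecewise continuous, with a common period $T_u$ and zero mean. With $U_i(\sigma):=\int_0^\sigma u_i$, the product $U_1u_2$ has mean $1/2$.
\end{assumption}

Assumptions~\ref{ass:field}--\ref{ass:u} are in force in this subsection. Put $\beta:=\rho b/J$ and
\[
\gamma:=\max\big\{\delta,\ \Omega/\delta,\ \varepsilon/\sqrt\delta\big\},
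\]
and suppose that $\gamma\le1$. Both $\varepsilon$ and $\Omega/\sqrt\delta$ are at most $\gamma\sqrt\delta$, and $\dot m=O(\Omega/\sqrt\delta)$.

\subsubsection{Tracking Estimate}

For $|m|\le dv/2$, define
\[
q_*(m):=\frac{\rho m}{dv+m},\qquad\xi_*(m):=\big(0,\,q_*(m),\,-m/d,\,0\big),\qquad\zeta:=\xi-\xi_*(m).
\]
Substitution shows that $F(\xi_*(m))=m\mathbf e_3$.

\begin{proposition}\label{prop:track}
There is a radius $0<R_1\le\min\{1,dv/16\}$ such that, for small enough $\gamma$, every solution with $|X|\le R_1$ on $[t_0,t_1]$ satisfies on that interval
\begin{equation}\label{eq:track}
|\zeta(t)|\le C\chi(t)|X(t_0)|+C\gamma\sqrt\delta,\qquad\chi(t):=e^{-c(t-t_0)} .
\end{equation}
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:L} to $F$ with $R_0=1$, and let $\nu_0$ be given by Lemma~\ref{lem:main}. By \eqref{eq:fast} and the bound on $\dot m$,
\[
\dot\zeta=F(\xi_*+\zeta)-F(\xi_*)+\dot\phi+O(\gamma\sqrt\delta),\qquad\phi=O(\gamma\sqrt\delta).
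\]
Since $F$ is $C^1$ and $F(0)=0$, both $F(\xi_*+\zeta)-F(\xi_*)$ and $F(\zeta)$ equal $F'(0)\zeta+o(|\zeta|)$ as $X\to0$. Choose $R_1$ so small that, on $B_{R_1}$, they differ by at most $\nu_0|\zeta|$ and $|\zeta|\le C|X|\le1/2$. Lemma~\ref{lem:main} then applies with $\nu=C\gamma\sqrt\delta$.
\end{proof}

\subsubsection{Bias Estimate}

\begin{proposition}\label{prop:bias}
For small enough $\gamma$, the solutions in Proposition~\ref{prop:track} also satisfy, on $[t_0,t_1]$,
\begin{equation}\label{eq:bias}
|m(t)|\le Ce^{-c\Omega(t-t_0)}|m(t_0)|+C\sqrt\delta .
\end{equation}
\end{proposition}

\begin{proof}
Define the $C^2$ functions $P(m):=\psi(q_*(m)^2)$, $g_1:=\beta\sin P$ and $g_2:=\beta\cos P$. From $s-q_*^2=\zeta_1^2+\zeta_2^2+2q_*\zeta_2$ and \eqref{eq:track},
\[
|\ym-P(m)|\le C(|m|+|\zeta|)|\zeta|\le C'\big(\gamma\sqrt\delta\,|m|+\delta+\chi\big).
\]
Pass to the time $\sigma=\Omega t$, and evaluate $u_i$ and $U_i$ at $\sigma/\delta$. Then \eqref{eq:law1} reads
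\begin{equation}\label{eq:slow}
\frac{\dd m}{\dd\sigma}=\frac1{\sqrt\delta}\sum_iu_ig_i(m)+O(E),\qquad E:=\gamma|m|+\sqrt\delta+\frac\chi{\sqrt\delta}.
\end{equation}
Apply \eqref{eq:ibp} to the sum, with $\delta$ in place of $\varepsilon$, and use \eqref{eq:slow} for the derivative of $m$ that appears. This gives
\[
\frac{\dd m}{\dd\sigma}=\frac{\dd}{\dd\sigma}\Big[\sqrt\delta\sum_iU_ig_i\Big]-\sum_{i,j}U_iu_j\,g_i'g_j+O(E).
\]
Because $(U_iU_j)'$ has zero mean, the means of $U_1u_2$, $U_2u_1$ and $U_iu_i$ are $\frac12$, $-\frac12$ and $0$. Replacing each $U_iu_j$ by its mean turns the double sum into $\frac12(g_1'g_2-g_2'g_1)=\frac12\beta^2P'$. To the zero-mean terms left over, apply \eqref{eq:ibp} once more, noting that $\dd m/\dd\sigma=O(1/\sqrt\delta)$ by \eqref{eq:law1}. The result is
\[
\frac{\dd m}{\dd\sigma}=-\tfrac12\beta^2P'(m)+\frac{\dd\phi}{\dd\sigma}+O(E),\qquad\phi=O(\sqrt\delta).
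\]

Split the remainder into a term $O(\gamma|m|+\sqrt\delta)$ and a term $O(\chi/\sqrt\delta)$. Since $\int\chi\,\dd\sigma\le C\Omega\le C\delta$, the primitive of the second term is $O(\sqrt\delta)$, and we absorb it into $\phi$. Finally,
\[
mP'(m)=\frac{2\rho^2dv\,\psi'(q_*^2)}{(dv+m)^3}\,m^2\ge cm^2\qquad\text{for }|m|\le dv/2 .
\]
Thus $m^2$ is a strict Lyapunov function for $-\frac12\beta^2P'$ with radii $dv/8<dv/4$. For small $\gamma$, Lemma~\ref{lem:main} applies in the time $\sigma$ with $\nu=C\sqrt\delta$ and gives \eqref{eq:bias}.
\end{proof}

\subsubsection{Stability Analysis}

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{ass:field}--\ref{ass:u} hold, and use the controller \eqref{eq:torque}, \eqref{eq:law1}. There are $\gamma_0,\Delta,c,C>0$ such that, whenever
\[
\delta\le\gamma_0,\qquad\Omega/\delta\le\gamma_0,\qquad\varepsilon\le\gamma_0\sqrt\delta ,
\]
every solution with $|X(t_0)|\le\Delta$ exists for all $t\ge t_0$ and satisfies
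\begin{equation}\label{eq:local}
|X(t)|\le Ce^{-c\Omega(t-t_0)}|X(t_0)|+C\sqrt\delta .
\end{equation}
In particular, for such $\delta$ and $\Omega$, the properties \textup{(S)} and \textup{(A$_\Delta$)} of local practical uniform asymptotic stability hold for every tolerance $\eta\ge2C\sqrt\delta$, with $\varepsilon_0=\gamma_0\sqrt\delta$.
\end{theorem}

\begin{proof}
We have $|X|\le C(|\zeta|+|m|)$ and $\Omega\le1$. So \eqref{eq:track} and \eqref{eq:bias} give \eqref{eq:local}, with some $C\ge1$, for as long as $|X|\le R_1$. Choose $\Delta$ and $\gamma_0$ so small that also $C(\Delta+\sqrt{\gamma_0})<R_1$. Then the solution never reaches $\partial B_{R_1}$. It therefore exists, and satisfies \eqref{eq:local}, for all $t\ge t_0$.
\end{proof}

\begin{remark}\label{rem:reading}
Theorem~1 of \cite{Wang} asserts local practical uniform asymptotic stability whenever $\Omega$, $\delta$, $\Omega/\delta$ and $\varepsilon$ lie below four fixed thresholds. We do not prove that sentence literally, because it is false: for fixed $\delta$, no tolerance below $c\sqrt\delta$ can be met (Proposition~\ref{prop:floor}). Letting the four thresholds depend on $\eta$ alone does not repair it for general dithers (Proposition~\ref{prop:res}). Theorem~\ref{thm:local} establishes the natural remaining reading, in which $\delta$ is chosen according to $\eta$ and the threshold for $\varepsilon$ is chosen afterwards, as Definition~\ref{def:ps} allows. It covers all the fields, gains and dithers admitted in \cite{Wang}. Neither the radius $\Delta$ nor the bound on $\Omega/\delta$ depends on $\eta$.
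\end{remark}

\subsection{Semi-Global Velocity-Assisted Design}\label{sec:global}

The second bias update, with a gain $k>0$, is
\begin{equation}\label{eq:law2}
\dot\mu=k(v-\rho\omega).
\end{equation}

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{ass:field} and~\ref{ass:exc} hold, and use the controller \eqref{eq:torque}, \eqref{eq:law2}. For every $\Delta>0$ there are $\varepsilon_0,c,C>0$ such that, for $\varepsilon\in(0,\varepsilon_0]$, every solution with $|X(t_0)|\le\Delta$ exists for all $t\ge t_0$ and satisfies
\begin{equation}\label{eq:global}
|X(t)|\le Ce^{-c(t-t_0)}|X(t_0)|+C\varepsilon .
\end{equation}
In particular, $X=0$ is semi-globally practically uniformly asymptotically stable.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:L} with $K=\rho k/J$ and $R_0=2\Delta$. The update \eqref{eq:law2} reads $\dot m=K\tilde r-KWh(\yf)$. While $X\in B_{2R}$, we apply \eqref{eq:ibp} to its last term and combine the result with \eqref{eq:fast} to obtain
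\[
\dot X=f(X)+\dot\phi+O(\varepsilon),\qquad\phi=O(\varepsilon).
\]
For small $\varepsilon$, Lemma~\ref{lem:main} applies with $\nu=C\varepsilon$. It shows that $X$ never reaches $\partial B_{2R}$, so the solution exists for all $t\ge t_0$, and it gives \eqref{eq:global}. The properties (S), (B$_\Delta$) and (A$_\Delta$) follow as explained after \eqref{eq:est}, once $\varepsilon_0$ is reduced so that $2C\varepsilon_0\le\eta$.
\end{proof}

\begin{remark}
The last assertion is exactly Theorem~2 of \cite{Wang}. The energy $V$ used there dissipates only in $\tilde r$ and $\yf$, so its derivative cannot absorb the errors caused by the oscillation. This is why that proof passes through invariant sets and finite-time approximation of trajectories. With the form $Q$, the dissipation is of order $|X|^2$ and absorbs the errors directly.
\end{remark}

\section{Examples}\label{sec:examples}

This section justifies the two negative claims in Remark~\ref{rem:reading}. Both concern the controller \eqref{eq:torque}, \eqref{eq:law1} under Assumptions~\ref{ass:field}--\ref{ass:u}. The first shows that the residual in \eqref{eq:local} has the right order.

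\begin{proposition}\label{prop:floor}
There is $c>0$ such that, for $\delta,\eta\in(0,1]$ and all $\Omega,\varepsilon>0$, a solution can remain in $B_\eta$ for a time $T_u\delta/\Omega$ only if $\eta\ge c\sqrt\delta$.
\end{proposition}

\begin{proof}
The function $U:=U_1\sin\psi(0)+U_2\cos\psi(0)$ is not constant, since otherwise $u_1,u_2$ would be linearly dependent and $U_1u_2$ would have mean zero. In $B_\eta$ we have $\ym=\psi(0)+O(\eta)$. Integrating \eqref{eq:law1} within one period gives $m(t)=\text{const}+\beta\sqrt\delta\,U(\Omega t/\delta)+O(\eta)$. Since $|m|\le\eta$, it follows that $\beta\sqrt\delta\,(\max U-\min U)\le C\eta$.
\end{proof}

In the second example, a high harmonic of the slow dither resonates with the fast ripple in the measurement. Take
\begin{equation}\label{eq:data}
\psi(s)=s,\qquad w=\sin,\qquad u_1=\sqrt{2/\pi}\,\sgn\cos,\qquad u_2=\sqrt{2/\pi}\,\sgn\sin ,
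\end{equation}
and any admissible $H$. Here $W=-\cos$, and $U_1$ is a triangular wave with the sign of $\sin$ and peak value $\sqrt{\pi/2}$. Hence Assumptions~\ref{ass:field}--\ref{ass:u} hold.

\begin{proposition}\label{prop:res}
For the data \eqref{eq:data} there are $\eta,\varepsilon_1>0$ with the following property. Fix $\varepsilon\in(0,\varepsilon_1]$ and a positive integer $n\equiv1\pmod4$, and let $\Omega/\delta=2/(n\varepsilon)$. Then, for all sufficiently small $\delta$, no solution remains in $B_\eta$ on a half-line $[t_0,\infty)$.
\end{proposition}

Choosing first $\varepsilon$, then $n$, then $\delta$ makes $\varepsilon$, $\Omega/\delta$, $\delta$ and $\Omega$ all as small as desired, while $\eta$ stays fixed.

\begin{proof}
Let $\ell:=2\pi\varepsilon$. The closed loop has period $n\ell$, and the increment of $m$ over $[0,n\ell]$ is a positive multiple of
\[
I:=\int_0^{n\ell}\Big[u_1\Big(\frac{2t}{n\varepsilon}\Big)\sin s+u_2\Big(\frac{2t}{n\varepsilon}\Big)\cos s\Big]\dd t .
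\]
Suppose that, along a sequence $\delta_j\to0$, there are solutions that remain in $B_\eta$. Since $m$ is bounded below, the $j$th solution has arbitrarily late periods on which the corresponding integral is at least $-1/j$. Translate such a period to $[0,n\ell]$, taking it so late that the translated solution is defined on $[-j,\infty)$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly. The limit is a solution of \eqref{eq:exact} on $\R$ with $|X|\le\eta$, constant $m$, and $I\ge0$. We show that in fact $I<0$.

\emph{The limit has period $\ell$.} Let $D(t):=\xi(t+\ell)-\xi(t)$ and $M:=\sup|D|\le2\eta$, and let $\nu_0$ be as in the proof of Proposition~\ref{prop:track}. As in that proof, for small $\eta$,
\[
\big|\dot D-F(D)-WF_1'(0)D-\big(W^2-\tfrac12\big)F_2'(0)D\big|\le\nu_0|D| .
\]
In particular $\dot D=O(M)$, so \eqref{eq:ibp} gives \eqref{eq:pert} for $D$ and $F$, with $\nu=C\varepsilon M$. Letting $t_0\to-\infty$ in Lemma~\ref{lem:main} yields $M\le C\varepsilon M$. Hence $M=0$ if $\varepsilon_1$ is small.

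\emph{The ripple.} We have $r=h(0)\cos(t/\varepsilon)+O(\eta)$ and $\dot p=r+O(\eta)$. By \eqref{eq:kin}, $2vp$ is the derivative of the periodic function $s-2\rho q$, so $p$ has zero mean. Therefore $p=\varepsilon\,[h(0)\sin(t/\varepsilon)+O(\eta)]$, and
\[
\dot s=2pr=\varepsilon\,\big[h(0)^2\sin(2t/\varepsilon)+O(\eta)\big].
\]

\emph{The sign of $I$.} For $n\equiv1\pmod 4$, the Fourier series of the square waves give $\sum_{j=0}^{n-1}u_i(\sigma+4\pi j/n)=u_i(n\sigma)$ almost everywhere. Fold the integral onto $[0,\ell]$, integrate by parts, and use $0\le s\le\eta^2$:
\begin{align*}
I&=\int_0^\ell\big[u_1(2t/\varepsilon)\sin s+u_2(2t/\varepsilon)\cos s\big]\dd t
=-\frac\varepsilon2\int_0^\ell\big[U_1(2t/\varepsilon)\cos s-U_2(2t/\varepsilon)\sin s\big]\dot s\,\dd t\\
&=-\frac{\varepsilon^2}2\int_0^\ell\big[h(0)^2\,U_1(2t/\varepsilon)\sin(2t/\varepsilon)+O(\eta)\big]\dd t .
\end{align*}
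The product $U_1\sin$ has positive mean, and $h(0)\ne0$ because $G(0)>0$. So $I<0$ for a small $\eta$ that does not depend on $\varepsilon$ or $n$. This is the required contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

One quadratic cross term and one perturbation lemma account for the stability of both torque-tuning laws in radial fields. The semi-global theorem of \cite{Wang} holds as stated, with exponential convergence to an $O(\varepsilon)$ neighborhood from any bounded set. The local theorem holds, with a residual of exact order $\sqrt\delta$, when $\delta$, $\Omega/\delta$ and $\varepsilon/\sqrt\delta$ are small. For general dithers, some coupling between $\varepsilon$ and the slow parameters is necessary. We have not determined the weakest sufficient coupling, nor whether sinusoidal dithers need one.

\end{document}
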